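# How long can the time span be? A multilevel realized distribution function of stochastic variance under microstructure noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the stationary distribution function $F$ of spot variance from noisy prices recorded every $\Delta_n$ time units on $[0,T]$. Christensen, Thyrsgaard, and Veliyev proved a functional central limit theorem for $T=O(\Delta_n^{-a})$ with $a<\frac{H}{2H+1}\wedge(1-\frac r2)$, where $H$ is the regularity of volatility and $r$ is the activity of price jumps. We construct an estimator with the same limit. It covers their range under their assumption of a bounded density, and it relaxes the first restriction whenever $F$ has Hölder smoothness $\beta>1$. We also show that no estimator is $\sqrt T$-consistent if $a>\frac{\beta H}{2H+1}\wedge(1-\frac r2)$. Our estimator reaches this boundary for every $H$ and an interval of values of $\beta$, under arbitrary leverage. Without leverage, it does so for all $\beta\ge1$ when $H\ge1/2$ and $1\le r<2$. For diffusive volatility with a smooth marginal law and finite-variation price jumps, the admissible span grows from almost $\Delta_n^{-1/4}$ to almost $\Delta_n^{-1/2}$.

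## 1 Introduction

A stationary stochastic volatility model prescribes the marginal distribution function $F$ of the spot variance. If the variance were observed on $[0,T]$, the model could be checked against the empirical distribution function (EDF), whose error is of order $T^{-1/2}$. In practice, the variance is recovered from prices that are sampled every $\Delta_n$ time units and contain jumps and microstructure noise. The resulting bias does not average out over time. Hence $T$ cannot be too large relative to $1/\Delta_n$.

Li, Todorov, and Tauchen (2013) estimate the EDF on a fixed interval by plugging in spot variance estimates. Christensen, Thyrsgaard, and Veliyev (2019), henceforth CTV, make this realized EDF (REDF) robust to noise and let $T\to\infty$. Their main results, Theorems 3.3 and 3.5, are a pointwise and a functional central limit theorem (CLT). Their rate condition amounts to

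$$
T=O(\Delta_n^{-a})\quad\text{for some}\quad a<\frac{H}{2H+1}\wedge\Big(1-\frac r2\Big),\tag{1.1}
$$

which makes the spot estimation errors uniformly smaller than $T^{-1/2}$. Christensen, Liu, Liu, and Potiron (2026) impose a condition of the same kind for the copula of volatility without noise. Related work treats occupation densities under noise (Zhang, Li, and Bollerslev, 2022) and uniform consistency for pure-jump prices (Chen, Li, Xie, and Yan, 2026). We know of no published result that relaxes (1.1) or shows it to be necessary.

This article does both. The answer depends on the Hölder smoothness $\beta$ of $F$, where the bounded density assumed by CTV corresponds to $\beta=1$. We prove that no estimator obeys the functional CLT if $T\asymp\Delta_n^{-a}$ with $a$ larger than

$$
a^*=\frac{\beta H}{2H+1}\wedge\Big(1-\frac r2\Big).\tag{1.2}
$$

So (1.1) cannot be improved without some further assumption. We then replace the REDF by an estimator that improves the first term of (1.1) for every $\beta>1$, and that works for every $a<a^*$ over a range of $\beta$. The extra smoothness is available in the models that CTV test. The log-normal and inverse Gaussian laws admit every $\beta$, and a gamma law with shape $s\ge1$ admits $\beta=s$.

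The estimator expands a smoothed indicator around a pilot estimate of the variance. Powers of the pilot's error are then estimated by products of statistics from disjoint windows of many different lengths. The obstacle is leverage: the error in one window may drive the volatility in the next, which biases the products. We remove this bias by pre-averaging over far fewer observations than is optimal. Most of the estimation error then comes from the microstructure noise, which does not feed back into volatility and cancels in expectation.

Several ingredients are borrowed. Pre-averaging is due to Jacod, Li, Mykland, Podolskij, and Vetter (2009) and Podolskij and Vetter (2009), and jump truncation to Mancini (2009). Taylor corrections with independent copies appear in Nemirovski (2000) and Koltchinskii and Li (2023). Truncating products across resolutions goes back to Smolyak (1963), and is used for polynomial functionals by Kerkyacharian and Picard (1996) and Robins, Li, Tchetgen, and van der Vaart (2008). Bias corrections are known for smooth volatility functionals (Jacod and Rosenbaum, 2013) and for the distribution of independent noisy draws (Jochmans and Weidner, 2018). Our lower bound uses moment matching as in Lepski, Nemirovski, and Spokoiny (1999), and it trades Brownian variance for small jumps as in Jacod and Reiss (2014).

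Section 2 presents the model and the estimator. Section 3 gives the limit theorem, the lower bound, and the goodness-of-fit tests. Section 4 concludes, and the Appendix contains the proofs.

## 2 The setting

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$, the efficient log-price is

$$
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s+\int_0^t\!\!\int\delta1_{\{|\delta|\le1\}}\,d\tilde\mu+\int_0^t\!\!\int\delta1_{\{|\delta|>1\}}\,d\mu .
$$

Here $W$ is a Brownian motion, $\mu$ is a Poisson measure with intensity $ds\,\lambda(dz)$, and $\tilde\mu$ is its compensated version. The coefficients $b$ and $\delta(s,z)$ are predictable, and $\sigma$ is adapted and càdlàg. We set $V_t=\sigma_t^2$ and write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm.

**Assumption 1.** For all $p$, $\sup_t(\|b_t\|_p+\|\sigma_t\|_p)<\infty$. There are $r\in[1,2)$ and a function $\Gamma$ with $|\delta(s,z)|\le\Gamma(z)$ and $\int\Gamma^p\,d\lambda<\infty$ for all $p\ge r$. Moreover, one of the following holds.

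**(i)** For some $H\in(0,1)$ and all $p$, $\|V_t-V_s\|_p\le C_p|t-s|^H$.

**(ii)** Either $\sigma$ or $V$ has the differential $\tilde b_t\,dt+\tilde\sigma_t\,dW_t+\tilde\sigma_t'\,dW_t'+\int\tilde\delta(t,z)\,\tilde\mu(dt,dz)$, where $W'$ is another Brownian motion. The processes $\tilde b,\tilde\sigma,\tilde\sigma'$ are bounded in every $L^p$, and $|\tilde\delta(t,z)|\le\tilde\Gamma(z)$ with $\int\tilde\Gamma^2\,d\lambda<\infty$. In this case we set $H=1/2$.

These are the two regimes of CTV, with two conventions. We read their moment condition on large price jumps as an integral over $\{\Gamma>1\}$. We also bound $|\tilde\delta|$ rather than $|\tilde\delta|\wedge1$, as their proof does. Jumps of activity below one are covered by taking $r=1$, which does not alter (1.1).

**Assumption 2.** $V$ is stationary and strongly mixing, with coefficients $\alpha(t)=O(t^{-\gamma})$ for some $\gamma>1$.

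**Assumption 3.** For some $\beta\ge1$, the function $F(x)=\mathbb P(V_0\le x)$ has $\lceil\beta\rceil-1$ bounded derivatives on $\mathbb R$, and $F^{(\lceil\beta\rceil-1)}$ is Hölder of order $\beta+1-\lceil\beta\rceil$.

For $\beta=1$, this only says that $F$ is Lipschitz. The latent EDF is

$$F_T(x)=\frac1T\int_0^T1_{\{V_t\le x\}}\,dt .$$

So far, the dependence between $V$ and $W$ is unrestricted. One part of our result uses the following no-leverage condition.

**Condition (E).** There is a $\sigma$-field $\mathcal G\subset\mathcal F$ such that $W$ is an $(\mathcal F_t\vee\mathcal G)$-Brownian motion, while $b,\sigma,\delta,\mu$, and the noise scale $\omega$ below are $\mathcal G$-measurable.

### 2.1 Noisy high-frequency observations

From now on, we write $\Delta=\Delta_n$.

**Assumption 4.** We observe $Z_i=X_{i\Delta}+\omega_{i\Delta}\varepsilon_i$ for $0\le i\Delta\le T$. The process $\omega$ is adapted and bounded in every $L^p$. The $\varepsilon_i$ are i.i.d., centered, independent of $\mathcal F$, and have moments of all orders.

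Unlike CTV, we need no smoothness of $\omega$.

For a small $\eta\in(0,1/4)$, let

$$N=\lceil\Delta^{-1/2}\rceil,\qquad\tau=6N\Delta,\qquad\ell=\Delta^{-\eta}.$$

*Cell* $i$ is the interval $(i\Delta,i\Delta+\tau]$, which contains $Z_{i+1},\dots,Z_{i+6N}$. Given a pre-averaging length $1\le k\le N$, let $M=\lfloor N/k\rfloor$. For $0\le u<M$ and $e\in\{0,1\}$, define

$$
\bar Z_{u,e}=\frac1k\sum_{s=1}^k\big(Z_{i+N+4ku+2k+2s-e}-Z_{i+N+4ku+2s-e}\big),
$$

$$
R=\frac{3k}{(4k^2-1)M\Delta}\sum_{u=0}^{M-1}\bar Z_{u,0}\bar Z_{u,1},\qquad S=\frac1N\sum_{s=1}^N(Z_{i+5N+s}-Z_{i+s}).
$$

The statistic $R$ measures variance in the middle of the cell. It needs no correction for noise, because the two factors of each product share no observation. The statistic $S$ uses the two ends of the cell to detect jumps in between. With $[R]$ denoting the projection of $R$ onto $[-\ell^3M^{3/2},\ell^3M^{3/2}]$, we set

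$$Y_i(k)=[R]\,1_{\{|S|\le\ell\sqrt\tau\}}.$$

### 2.2 The multilevel realized EDF

Let $\rho=\Delta^{H/(4H+2)}$, the usual rate for spot variance. Put $\nu_0=\lceil\rho^{1/H}/\tau\rceil$ and $h=\nu_0\tau$. The *pilot* $P_m$ is the average of $Y_i(N)$ over the $\nu_0$ adjacent cells that tile $((m-1)h,mh]$.

Fix $t\in[mh,(m+1)h)$ and let $i=\lfloor t/\Delta\rfloor$. We now define estimators $U_d(t)$ of $(V_t-P_m)^d$ for $0\le d\le K$. The first two are

$$U_0(t)=1,\qquad U_1(t)=Y_i(N)-P_m .$$

If $K\ge2$, we also choose a number of levels $L$, a ratio $q\in(0,1)$, and lengths $k_0,\dots,k_L$. A window of level $j$ consists of $\nu_j=\lceil(\rho q^j)^{1/H}/\tau\rceil$ adjacent cells. Starting at $i\Delta$, we place end to end $K$ windows of level $L$, then $K$ of level $L-1$, and so on down to level $0$. Let $\hat V_{l,j}$ be the average of $Y(k_j)$ over the cells of the $l$th window of level $j$, and put $\hat V_{l,-1}=P_m$. Then

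$$
U_d(t)=\sum_{\substack{j_1,\dots,j_d\ge0\\ j_1+\dots+j_d\le L}}\ \prod_{l=1}^d\big(\hat V_{l,j_l}-\hat V_{l,j_l-1}\big),\qquad2\le d\le K.\tag{2.1}
$$

Higher levels are less biased but noisier. The constraint in (2.1) prevents many noisy factors from meeting in one product. If $K=1$, we set $L=0$.

Let $\mathcal K$ be a $C^\infty$ kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. For a bandwidth $w$, set $g_x(v)=\int_{-\infty}^{(x-v)/w}\mathcal K(y)\,dy$. With $B=\lfloor T/h\rfloor-K(L+1)-2$, define

$$
\tilde F(x)=\frac1{Bh}\sum_{m=1}^B\int_{mh}^{(m+1)h}\sum_{d=0}^K\frac{g_x^{(d)}(P_m)}{d!}\,U_d(t)\,dt .
$$

The *multilevel REDF* is the distribution function

$$\hat F_{n,T}(x)=1\wedge\sup_{y\le x}\tilde F(y).$$

## 3 Asymptotic properties of the multilevel REDF

### 3.1 Joint infill and long-span setting

We distinguish three cases:

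$$
\theta_*=\begin{cases}
1\wedge\dfrac{2H+2}{\beta+1}\wedge\dfrac{16H+9}{(6H+4)\beta+9H+4}&\text{(a) under Assumption 1(i)},\\[2ex]
1\wedge\dfrac{2H+2}{\beta+1}&\text{(b) under Assumption 1(i) and (E)},\\[2ex]
\dfrac2{\beta+1}&\text{(c) under Assumption 1(ii)}.
\end{cases}
$$

In each case, let

$$a_*=\frac{\theta_*\beta H}{2H+1}\wedge\Big(1-\frac r2\Big).$$

Given $0<a<a_*$, fix $a'\in(a,a_*)$ and take $w=\Delta^{a'/(2\beta)}$. Thus $w=\rho^\theta$ with $0<\theta<\theta_*$.

If $w^{\beta+1}\ge\rho^2$, which always holds in case (c), or if $Tw^2<1$, take $K=1$. Otherwise, take fixed integers $K\ge2$ and $L$ so large that

$$
(\rho/w)^{K+1}\le w^\beta,\qquad q:=(w^{\beta+1}/\rho^2)^{1/L}\ge(\rho/w)\vee\Delta^{(a'-a)/4}.\tag{3.1}
$$

Finally, use $k_j=\lceil Nq^{j(2+1/H)}\rceil$ in case (a) and $k_j=N$ in case (b).

**Theorem 3.1.** *Grant Assumptions 1–4. Let $\Delta\to0$ and $T\to\infty$ with $T=O(\Delta^{-a})$, where $a<a_*$. With the tuning above and any sufficiently small $\eta>0$,*

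$$\sqrt T\sup_{x\in\mathbb R}\big|\hat F_{n,T}(x)-F_T(x)\big|\xrightarrow{\mathbb P}0.\tag{3.2}$$

*Consequently, $\sqrt T(\hat F_{n,T}-F)$ converges weakly, in the uniform topology, to the centered Gaussian process $G_F$ with covariance*

$$
\int_0^\infty\big\{\mathbb P(V_0\le x,V_t\le y)+\mathbb P(V_0\le y,V_t\le x)-2F(x)F(y)\big\}\,dt .
$$

For $\beta=1$, we have $\theta_*=1$ and recover (1.1). For $\beta>1$, we have $\theta_*\beta>1$ in all three cases. The range of $T$ is then larger by a power of $\Delta^{-1}$, unless the jump term already binds in (1.1).

### 3.2 The longest admissible time span

**Theorem 3.2.** *Let $H\in(0,1)$, $\beta\ge1$, $r\in[1,2)$, and $T\asymp\Delta^{-a}$ with $a>a^*$, where $a^*$ is given by (1.2). There is $c>0$ with the following property. For every sequence of estimators $\check F_n$, some model satisfying Assumptions 1(i), 2–4, and (E) has*

$$\limsup_{n\to\infty}\ \mathbb P\Big(\sqrt T\sup_x|\check F_n(x)-F(x)|\ge\Delta^{-c}\Big)\ge\frac12 .$$

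*The model does not depend on $n$. It has zero drift, standard Gaussian noise, and a geometrically mixing variance with values in $[2,4]$.*

Because the model is fixed, the theorem excludes a CLT that holds model by model, and not just one that holds uniformly. For $\beta=1$, the model satisfies the model assumptions of CTV's Theorem 3.3(i). Comparing $a_*$ with $a^*$ gives the next result.

**Corollary 3.3.** *The functional CLT is attainable for $a<a^*$ and unattainable for $a>a^*$ in each of the following situations:*

1. *Case (a), any $H$, and $1\le\beta\le(1+2H)\wedge\frac{7H+5}{6H+4}$.*
2. *Case (b), any $H$, and $1\le\beta\le1+2H$.*
3. *Case (b), $H\ge1/2$, and any $\beta\ge1$.*
4. *Case (a) or (b), whenever $a_*=1-r/2$.*

Table 1 illustrates the exponents. The column $\beta=5/2$ corresponds to the Heston variance process in the simulations of CTV.

**Table 1.** Exponents of the time span for $H=1/2$ and $r=1$.

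| | $\beta=1$ | $\beta=6/5$ | $\beta=2$ | $\beta=5/2$ | $\beta=6$ |
|---|---|---|---|---|---|
| CTV | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| (a) arbitrary leverage | 1/4 | 3/10 | 17/45 | 85/208 | 1/2 |
| (b) no leverage | 1/4 | 3/10 | 1/2 | 1/2 | 1/2 |
| (c) volatility jumps | 1/4 | 3/11 | 1/3 | 5/14 | 3/7 |
| Bound $a^*$ for (a) and (b) | 1/4 | 3/10 | 1/2 | 1/2 | 1/2 |

### 3.3 Goodness-of-fit testing

Consider the null hypothesis $F=F_0$, where $F_0$ satisfies Assumption 3. For a finite measure $\varpi$, define

$$
rKS=\sqrt T\sup_x|\hat F_{n,T}(x)-F_0(x)|,\qquad rL^2=T\int(\hat F_{n,T}-F_0)^2\,d\varpi .
$$

**Corollary 3.4.** *Under the null and the conditions of Theorem 3.1, $rKS\xrightarrow{d}\sup_x|G_{F_0}(x)|$ and $rL^2\xrightarrow{d}\int G_{F_0}^2\,d\varpi$. Suppose instead that $F\ne F_0$ is only Lipschitz, with the other conditions and the tuning unchanged. Then $rKS\xrightarrow{\mathbb P}\infty$, and $rL^2\xrightarrow{\mathbb P}\infty$ provided $\int(F-F_0)^2\,d\varpi>0$.*

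Thus the additional smoothness is needed only for the hypothesized law, where it can be checked. The null limits are those of CTV, so their simulation of critical values from the latent EDF carries over.

## 4 Conclusion

The time span over which noisy prices reproduce the latent EDF depends on the smoothness of the marginal law. Under Assumption 1(i) and a bounded density, the exponent of CTV is optimal. With more smoothness, a multilevel correction permits longer spans, and it attains the optimal exponent in the situations of Corollary 3.3.

Outside those situations, our bounds need not coincide. We also give no lower bound within case (c), and we do not treat the boundary $a=a^*$. The tuning uses $H$ and $\beta$, and the number of correction terms can become large as $a$ approaches $a_*$. Adaptive tuning and finite-sample performance remain to be studied.

## A Appendix

Positive constants $C,c$ may change from line to line, and $n$ is large. The exponents in $\ell^C$ and $\Delta^c$ never depend on $\eta$.

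A family of random variables is *negligible* if its $L^p$ norms are $O(\Delta^{p'})$ for all $p,p'$, uniformly over the family. For a possibly random $A'\ge0$, we write $A\prec A'$ if $|A|$ is at most $\ell^CA'$ plus a negligible variable.

All variables to which we apply this notation have $L^p$ norms of order $\Delta^{-C}$. Hence $\prec$ is preserved by products, averages, maxima over polynomially many indices, and conditional expectation of both sides. For deterministic $A'\ge\Delta^C$, Markov's inequality shows that $A\prec A'$ if and only if $\|A\|_p=O(\ell^CA')$ for some $C$ and all $p$.

Let $\mathcal H_t=\mathcal F_t\vee\sigma(\varepsilon_i:i\Delta\le t)$ and $\chi=\tau^{1-r/2}$. Note that $\tau\asymp\rho^{2+1/H}$, $h\asymp\rho^{1/H}$, and $\nu_0\asymp\rho^{-2}$. The tuning gives

$$\rho+\chi\le\Delta^cw,\qquad\chi+\rho^3\le2w^\beta,\qquad\sqrt T\,w^\beta\le C\Delta^{(a'-a)/2}.\tag{A.1}$$

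Indeed, $\theta<1$, and $a'<1-r/2$ gives $\chi\le\Delta^cw^\beta$. Also $\theta\beta<(2H+2)\wedge(1+\frac1{2H})\le3$, where the second term in the minimum comes from $a'<1/2$.

Under either part of Assumption 1,

$$V_t\prec1,\qquad\mathbb E\big[|V_t-V_s|^2\mid\mathcal H_s\big]\prec\rho^2\quad\text{for }0\le t-s\le2h.\tag{A.2}$$

Under (ii), this follows from the conditional Itô isometry and $|V_t-V_s|\prec|\sigma_t-\sigma_s|$.

### Three auxiliary results

**Lemma A.1.** *Uniformly in $i$ and $1\le k\le N$,*

$$\mathbb E[Y_i(k)\mid\mathcal F]=\tilde V_i+\xi_i+\zeta_i,\qquad\tilde V_i=\sum_{s=0}^{6N-1}\frac{p_s}\Delta\int_{(i+s)\Delta}^{(i+s+1)\Delta}V_t\,dt,$$

*where the $p_s$ are probability weights that do not depend on $i$. There are variables $\Psi_i\ge0$ such that $\xi_i$ and $\Psi_i$ are $\mathcal F_{i\Delta+\tau}$-measurable and*

$$\mathbb E[\xi_i\mid\mathcal F_{i\Delta}]=0,\qquad\xi_i\prec M^{-1/2},\qquad\zeta_i\prec\Psi_i,\qquad\mathbb E[\Psi_i\mid\mathcal F_{i\Delta}]\le C\chi .$$

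*Under (E), $\Psi_i$ is $\mathcal G$-measurable and $\mathbb E[\xi_i\mid\mathcal G]=0$.*

**Proof.** The price component of $\bar Z_{u,e}$ is $\int\phi_{u,e}\,dX$, where $0\le\phi_{u,e}\le1$ is constant between observation times. Different values of $u$ give disjoint supports, and

$$\int\phi_{u,0}\phi_{u,1}\,dt=\frac\Delta{k^2}\sum_{s,s'=1}^k\big(2k-|2(s-s')-1|\big)=\frac{(4k^2-1)\Delta}{3k}.$$

Let $\tau'\asymp\tau$ be $M$ times this number, and put

$$\langle x,y\rangle=\frac1{\tau'}\sum_u\int\phi_{u,0}\,dx\int\phi_{u,1}\,dy,\qquad|x|_*^2=\frac1{\tau'}\sum_{u,e}\Big(\int\phi_{u,e}\,dx\Big)^2 .$$

Then $|\langle x,y\rangle|\le|x|_*|y|_*$. We take $\tilde V_i=\frac1{\tau'}\sum_u\int\phi_{u,0}\phi_{u,1}V_t\,dt$.

*Step 1: The noise.* Write $R=\langle X,X\rangle+R_1+R_2$, where $R_1$ is linear and $R_2$ is bilinear in the noise. Both are centered given $\mathcal F$. The maximum of $|\omega|$ over the observation times in the cell has $L^p$ norms $O(\ell)$. Since $k\tau\asymp1/M$, Burkholder's inequality conditional on $\mathcal F$ gives

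$$R_1=M^{1/2}|X|_*\,\Xi,\qquad\|\Xi\|_p=O(\ell),\qquad\|R_2\|_p=O(\ell^2M^{3/2}).$$

Thus $|R|\le2|X|_*^2+R_3$, where $R_3=M\Xi^2+|R_2|$, and $(R_3-\ell^3M^{3/2}/2)^+$ is negligible. It follows that

$$\big|\mathbb E\big[[R]\mid\mathcal F\big]-\langle X,X\rangle\big|\le\big(2|X|_*^2-\ell^3/2\big)^++\text{negligible}.\tag{A.3}$$

Since $R$ and $S$ use different observations,

$$\mathbb E[Y_i(k)\mid\mathcal F]=\mathbb E\big[[R]\mid\mathcal F\big]\;\mathbb P\big(|S|\le\ell\sqrt\tau\mid\mathcal F\big).\tag{A.4}$$

*Step 2: Drift and small jumps.* Let $X''$ be the sum of the jumps whose marks satisfy $\Gamma(z)>\sqrt\tau$. Write $X'=X-X''=X_0+X^b+X^c+X^s$, where $X^c=\int\sigma\,dW$, $X^s=\iint\delta1_{\{\Gamma\le\sqrt\tau\}}\,d\tilde\mu$, and $X^b$ is the remaining drift.

The derivative of $X^b$ is bounded by $|b_t|+C\tau^{(1-r)/2}$, so $|X^b|_*$ has $L^p$ norms $O(\chi)$. For $p\ge2$, we have $\tau\int_{\Gamma\le\sqrt\tau}\Gamma^p\,d\lambda\le C\chi\tau^{p/2}$. The Burkholder–Davis–Gundy and Kunita inequalities (Jacod and Protter, 2012, Section 2.1.5) therefore give

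$$\Big\|\int\phi\,dX^c\Big\|_p+\Big\|\int\phi\,dX^s\Big\|_p\le C_p\sqrt\tau$$

for every deterministic $|\phi|\le1$ supported in the cell. Take $\phi=\sum_u\phi_{u,e}$ and apply Burkholder's square function inequality in $u$. This shows that $|X^c|_*$ and $|X^s|_*$ are bounded in every $L^p$. The isometry gives $\mathbb E[|X^s|_*^2\mid\mathcal F_{i\Delta}]\le C\chi$. If $S'$ denotes $S$ computed with $X'$ in place of $X$, then also $\|S'\|_p\le C_p\sqrt\tau$.

Define

$$\xi_i=\langle X^c,X^c\rangle-\tilde V_i+\langle X^c,X^s\rangle+\langle X^s,X^c\rangle .$$

This is a sum of martingale differences in $u$, and under (E) it is centered given $\mathcal G$. The first two terms together contribute $M$ differences with $L^p$ norms $O(1/M)$. The square function of the other two is at most

$$C\tau^{-1/2}|X^s|_*\max_{u,e}\Big|\int\phi_{u,e}\,dX^c\Big|\prec M^{-1/2}.$$

Hence $\xi_i\prec M^{-1/2}$. We let $\zeta_i$ be the remainder in the asserted decomposition.

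*Step 3: Large jumps.* Let $\Gamma_1,\dots,\Gamma_{\mathcal N}$ be the values $\Gamma(z)>\sqrt\tau$ at the points of $\mu$ in the cell. The count $\mathcal N$ is Poisson with mean at most $C\chi$.

On $\{\mathcal N=0\}$, Step 2 shows that the right side of (A.3) and $\mathbb P(|S|>\ell\sqrt\tau\mid\mathcal F)$ are negligible. Therefore $\zeta_i1_{\{\mathcal N=0\}}\prec\chi+|X^s|_*^2$.

A jump in the support of some $\phi_{u,e}$ enters $S$ with weight one, and every other jump enters with weight at most one. Suppose that the $s$th large jump lies in such a support. On $\{|S|\le\ell\sqrt\tau\}$, its size is then at most $\ell\sqrt\tau+|S'|+\sum_{s'\ne s}\Gamma_{s'}$. It is also at most $\Gamma_s$. Since $\mathcal N\prec1$,

$$|X''|_*^2\,1_{\{|S|\le\ell\sqrt\tau\}}\prec\Psi':=\frac1\tau\sum_s\Gamma_s^r\Big(\sqrt\tau+\sum_{s'\ne s}\Gamma_{s'}\Big)^{2-r}.$$

By (A.3) and (A.4), $\zeta_i1_{\{\mathcal N\ge1\}}\prec\mathcal N+\Psi'$. The variables $\mathcal N$ and $\Psi'$ are independent of $\mathcal F_{i\Delta}$. Mecke's formula and Jensen's inequality give

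$$\mathbb E\Psi'\le\int\Gamma^r\,d\lambda\ \Big(\sqrt\tau+\tau\int_{\Gamma>\sqrt\tau}\Gamma\,d\lambda\Big)^{2-r}\le C\chi .$$

The lemma follows with $\Psi_i=\chi+|X^s|_*^2+\mathcal N+\Psi'$. ∎

In particular, $\mathbb E[Y_i(k)-\tilde V_i\mid\mathcal H_{i\Delta}]\prec\chi$, while $Y_i(k)-\tilde V_i\prec M^{3/2}$ by construction. For an average over $\nu$ adjacent cells, Burkholder's inequality yields

$$\frac1\nu\sum\big(Y_i(k)-\tilde V_i\big)\prec M^{3/2}\nu^{-1/2}+\chi.\tag{A.5}$$

The next lemma exploits the fact that the variance spends little time near any given level. Let

$$v_m=V_{(m-1)h},\qquad\pi_m(x)=\frac w{w+|v_m-x|},\qquad\bar w=w+T^{-1/2}.$$

**Lemma A.2.** *Let $A_m(x)$ be $\mathcal H_{(m+C)h}$-measurable and continuously differentiable in $x$, with $\partial_xA_m(x)\prec\Delta^{-C}$. Suppose that, for deterministic $e_1,e_2\in[\Delta^C,\Delta^{-C}]$ and uniformly in $m$ and $x$,*

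$$\mathbb E[A_m(x)\mid\mathcal H_{(m-1)h}]\prec e_1\pi_m(x),\qquad A_m(x)\prec e_2 .$$

*Then*

$$\sqrt T\sup_{|x|\le1/\Delta}\Big|\frac1B\sum_{m=1}^BA_m(x)\Big|=O_{\mathbb P}\Big(\ell^C\big[\sqrt T\,\bar we_1+e_2\sqrt h\big]\Big).$$

*If $A_m(x)\prec e_2\pi_m(x)$, then $\sqrt h$ can be replaced by $\sqrt{\bar wh}$.*

**Proof.** Partition $\mathbb R$ into intervals $I$ of length $w$, and let $\hat p_I$ be the fraction of $v_1,\dots,v_B$ in $I$. Following Rio (2017, Chapter 1), attach independent random signs $s_I$ to the intervals. The covariance inequality for bounded mixing variables gives

$$\sum_I\operatorname{var}(\hat p_I)=\mathbb E_s\operatorname{var}\Big(\sum_Is_I\hat p_I\Big)\le\frac CB\sum_{j\ge0}\alpha(jh)\le\frac CT .$$

As $F$ is Lipschitz, $\max_I\hat p_I=O_{\mathbb P}(\bar w)$. Points farther than one from $x$ have weight $\pi_m(x)\le w$. Summing over the remaining intervals gives

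$$\sup_x\frac1B\sum_m\pi_m(x)=O_{\mathbb P}\big(\bar w\log(1/w)\big).$$

Let $\iota_m$ be the indicator of $\{\sup_x\sum_{m'\le m}\pi_{m'}(x)\le\ell\bar wB\}$, which is $\mathcal H_{(m-1)h}$-measurable. With probability tending to one, all $\iota_m$ equal one. We may therefore replace $A_m$ by $\iota_mA_m$. Moreover, always

$$\sum_m\iota_m\pi_m(x)^2\le\sum_m\iota_m\pi_m(x)\le\ell\bar wB .$$

Thus the average of the conditional means is $\prec\bar we_1$.

The centered terms split into a bounded number of martingale difference sequences, according to the residue of $m$. By Burkholder's inequality, their average is $\prec e_2B^{-1/2}$, or $\prec e_2(\bar w/B)^{1/2}$ under the stronger hypothesis. Here $B\asymp T/h$.

These bounds also hold for the maximum over any grid with polynomially many points. Finally, the average $\bar A$ satisfies $|\bar A(x)-\bar A(y)|^2\le|x-y|\int_{-1/\Delta}^{1/\Delta}|\bar A'|^2$, and the integral is $\prec\Delta^{-C}$. A sufficiently fine grid completes the proof. ∎

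**Lemma A.3.** *Suppose that $K\ge2$. Let $\kappa=3+2/H$ in case (a) and $\kappa=1/(2H)$ in case (b). For $2\le d\le K$ and $t\in[mh,(m+1)h)$,*

$$U_d(t)\prec\rho^dq^{-\kappa L},\qquad\mathbb E\big[U_d(t)-(V_t-P_m)^d\mid\mathcal H_{mh}\big]\prec\rho^dq^{L+1-d}.$$

**Proof.** We have $q^L=\rho^{\theta(\beta+1)-2}\ge\rho^{2H}$, so $\nu_j\asymp\rho^{-2}q^{j/H}$. Every window of level $j$ thus lies within $C(\rho q^j)^{1/H}$ of $t$.

In case (a), $\theta(\beta+1)<(16H+9)/(6H+4)<3$. Hence $q^L\ge\rho$, and $M_j:=\lfloor N/k_j\rfloor\asymp q^{-j(2+1/H)}$. In case (b), $M_j=1$. In both cases $M_j^{3/2}\nu_j^{-1/2}\asymp\rho q^{-\kappa j}$ and $\chi\le w^\beta\le\rho q^L$. By (A.5) and Assumption 1(i),

$$P_m-V_t\prec\rho,\qquad\hat V_{l,j}-V_t\prec\rho q^{-\kappa j}.$$

Substitution in (2.1) proves the first claim.

For the second claim, put $\mathcal G=\mathcal F$ in case (a). Given $\mathcal G\vee\mathcal H_{mh}$, the $\hat V_{l,j}$ are independent, with means $\bar V_{l,j}=\mathbb E[\hat V_{l,j}\mid\mathcal G]$. Indeed, they use disjoint sets of future noise variables and, in case (b), disjoint future increments of $W$.

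Let $\bar\Psi_{l,j}$ be the average of the $\Psi_i$ over the window. Lemma A.1 gives

$$\bar V_{l,j}-V_t\prec\rho q^j+\bar\Psi_{l,j}.\tag{A.6}$$

To see this, note that in case (a) the average of the $\xi_i$ is $\prec(M_j\nu_j)^{-1/2}\asymp\rho q^j$. In case (b), its conditional mean is zero.

Set $\bar V_{l,-1}=P_m$, $\bar V_{l,L+1}=V_t$, and $\bar\Psi_{l,-1}=\bar\Psi_{l,L+1}=0$. For each $l$, the differences $\bar V_{l,j}-\bar V_{l,j-1}$, $0\le j\le L+1$, add up to $V_t-P_m$. Conditional independence therefore gives

$$
(V_t-P_m)^d-\mathbb E[U_d(t)\mid\mathcal G\vee\mathcal H_{mh}]=\sum_{\substack{0\le j_1,\dots,j_d\le L+1\\ j_1+\dots+j_d>L}}\ \prod_{l=1}^d\big(\bar V_{l,j_l}-\bar V_{l,j_l-1}\big).
$$

By (A.6), each product is $\prec\prod_l(\rho q^{j_l-1}+\bar\Psi_{l,j_l-1}+\bar\Psi_{l,j_l})$. The variables $\bar\Psi$ in this expression belong to disjoint windows. Expanding it and conditioning backward in time bounds its mean given $\mathcal H_{mh}$ by

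$$\prod_{l=1}^d\big(\rho q^{j_l-1}+C\chi\big)\le C\rho^dq^{L+1-d}.\qquad∎$$

### Proof of Theorem 3.1

Write $\operatorname{Av}_m$ for the average over $t\in[mh,(m+1)h)$. Taylor's formula gives

$$\tilde F(x)-\frac1B\sum_m\operatorname{Av}_mg_x(V_t)=\frac1B\sum_m\big(A_m^{(1)}+A_m^{(2)}-A_m^{(3)}\big)(x),$$

where

$$
\begin{aligned}
A_m^{(1)}&=g_x'(P_m)\Lambda_m,\qquad\Lambda_m=\operatorname{Av}_m\big(Y_{\lfloor t/\Delta\rfloor}(N)-V_t\big),\\
A_m^{(2)}&=\sum_{d=2}^K\frac{g_x^{(d)}(P_m)}{d!}\operatorname{Av}_m\big(U_d(t)-(V_t-P_m)^d\big),\\
A_m^{(3)}&=\operatorname{Av}_m\Big(g_x(V_t)-\sum_{d=0}^K\frac{g_x^{(d)}(P_m)}{d!}(V_t-P_m)^d\Big).
\end{aligned}
$$

We show that each of the three averages over $m$, multiplied by $\sqrt T$, is $O_{\mathbb P}(\ell^C\Delta^c)$ uniformly in $|x|\le1/\Delta$.

Let $\bar\rho=\rho+\chi$ and $\Theta=|P_m-v_m|+|V_t-v_m|$. By (A.2) and (A.5),

$$\mathbb E[\Theta^2\mid\mathcal H_{(m-1)h}]\prec\bar\rho^2.\tag{A.7}$$

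Also, $\Theta\prec\bar\rho$ under Assumption 1(i), and $\Theta\prec1$ under 1(ii). For $d\ge1$, the derivative $g_x^{(d)}$ vanishes outside $[x-w,x+w]$, so

$$|g_x^{(d)}(P_m)|\le Cw^{-d}\,\pi_m(x)\big(2+|P_m-v_m|/w\big).\tag{A.8}$$

*The linear term.* The cells entering $\Lambda_m$ form $6N$ families of $\nu_0$ adjacent cells, and (A.5) applies to each family. Furthermore,

$$\operatorname{Av}_m\big(\tilde V_{\lfloor t/\Delta\rfloor}-V_t\big)=\sum_s\frac{p_s}h\int_{mh}^{mh+s\Delta}(V_{t+h}-V_t)\,dt,$$

where $s\Delta/h\le1/\nu_0\asymp\rho^2$. With (A.2), this yields

$$\Lambda_m\prec\bar\rho,\qquad\mathbb E[\Lambda_m\mid\mathcal H_{mh}]\prec\chi+\rho^3 .$$

By (A.7) and (A.8), Lemma A.2 applies with $e_1=(\chi+\rho^3)/w$ and $e_2=1$. Its bound is $(w^{-1}+\sqrt T)(\chi+\rho^3)+\sqrt h$, which is $O(\Delta^c)$ by (A.1).

*The higher-order terms when $K\ge2$.* Here $\bar w\le2w$, $\chi\le\rho$, and $g_x^{(d)}(P_m)\prec w^{-d}\pi_m(x)$. By Lemma A.3 and $q\ge\rho/w$, the stronger version of Lemma A.2 applies to $A_m^{(2)}$ with

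$$e_1=(\rho/w)^2q^{L-1}=w^{\beta-1}/q,\qquad e_2=(\rho/w)^2q^{-\kappa L}.$$

By (3.1) and (A.1), $\sqrt T\,\bar we_1\le C\Delta^{(a'-a)/4}$. Moreover,

$$\bar whe_2^2\asymp\rho^{\,4+4\kappa+1/H-\theta(2\kappa(\beta+1)+3)}.$$

In case (a), this exponent is positive exactly when $\theta<(16H+9)/((6H+4)\beta+9H+4)$, which holds. In case (b), $q^{-2\kappa L}\le\rho^{-2}$, so $\bar whe_2^2\le C\rho^{1/H-1}(\rho/w)^3=O(\Delta^c)$.

The remainder satisfies $\sup_x|A_m^{(3)}(x)|\prec(\rho/w)^{K+1}\le w^\beta$, which suffices by (A.1).

*The remainder when $K=1$.* Now $A_m^{(2)}=0$. The integrand of $A_m^{(3)}$ is bounded by both $C\Theta/w$ and $C\Theta^2/w^2$. It is also bounded by $C\pi_m(x)\Theta^2/w^2$. This is clear if $|v_m-x|\le2w$. Otherwise, the integrand vanishes unless

$$\Theta\ge|v_m-x|-w\ge(w+|v_m-x|)/3,$$

and then the claim follows from the bound $C\Theta/w$.

Lemma A.2 thus applies with $e_1=\bar\rho^2/w^2$. We can take $e_2=1$ under Assumption 1(i). Under 1(ii), we take $e_2=1/w$ and use $\sqrt h\asymp\rho$. In both cases $e_2\sqrt h=O(\Delta^c)$.

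If $Tw^2<1$, then $\sqrt T\,\bar we_1\le2\bar\rho^2/w^2$. Otherwise $\rho^2\le w^{\beta+1}$ and $\chi^2\le w^{\beta+1}$, so $\sqrt T\,\bar we_1\le C\sqrt T\,w^\beta$. Both bounds are $O(\Delta^c)$.

*Conclusion.* Choose $\eta$ so small that $\ell^C\Delta^c\to0$. The omitted blocks at the ends of $[0,T]$ contribute $O(h/T)$. We have shown that

$$\sqrt T\sup_{|x|\le1/\Delta}\Big|\tilde F(x)-\int\mathcal K(y)F_T(x-wy)\,dy\Big|\xrightarrow{\mathbb P}0.\tag{A.9}$$

Let $G_T=\sqrt T(F_T-F)$. As CTV do, we use Theorem 5.2 of Dehay (2005): under Assumption 2 and for Lipschitz $F$, the process $G_T$ converges weakly to $G_F$ in the uniform topology and is asymptotically uniformly equicontinuous in probability. By Assumption 3 and the vanishing moments of $\mathcal K$,

$$\sqrt T\sup_x\Big|\int\mathcal K(y)F_T(x-wy)\,dy-F_T(x)\Big|\le C\sqrt T\,w^\beta+C\sup_{|x-y|\le w}|G_T(x)-G_T(y)|\xrightarrow{\mathbb P}0 .$$

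For $|x|>1/\Delta$, we have $\tilde F(x)=1_{\{x>0\}}$ because $|P_m|\le\ell^3$. In addition, $\sqrt T\,\mathbb E[1-F_T(1/\Delta)]\le C\sqrt T\Delta\to0$. Hence (3.2) holds for $\tilde F$.

Since $F_T$ is a distribution function, passing from $\tilde F$ to $\hat F_{n,T}$ cannot increase the uniform distance to $F_T$. This proves (3.2), and the weak convergence follows from that of $G_T$. ∎

### Proof of Theorem 3.2

*Step 1: Reduction.* We construct a subsequence $(n_j)$ and models indexed by $\epsilon\in\{0,1\}^{\mathbb N}$ with the following property. If $\epsilon$ and $\epsilon'$ differ only in coordinate $j$, then at stage $n_j$, for large $j$,

$$\sup_x|F_\epsilon(x)-F_{\epsilon'}(x)|\ge2T^{-1/2}\Delta^{-c},\qquad d_{TV}(\mathbb P_\epsilon,\mathbb P_{\epsilon'})\le o(1),\tag{A.10}$$

uniformly in $\epsilon$. Here $\mathbb P_\epsilon$ is the law of the data.

Let $p_j(\epsilon)$ be the probability in the theorem at stage $n_j$. Then (A.10) implies $p_j(\epsilon)+p_j(\epsilon')\ge1-o(1)$. Average over independent fair coordinates of $\epsilon$ and apply the reverse Fatou lemma. This gives $\mathbb E\limsup_jp_j(\epsilon)\ge1/2$, so some $\epsilon$ has the required property.

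*Step 2: A base model.* Take $X_0=0$, $b=0$, $\omega=1$, and standard Gaussian noise. The variance is $\mathcal F_0$-measurable and independent of $W$ and $\mu$.

Let $(t_m)$ be a stationary renewal process with spacings uniform on $[2,3]$. Let $(D_m)$ be i.i.d. and independent of it. Their density is smooth, supported in $[2,3]$, and constant and positive near $5/2$. Define $V_t^\circ=D_m$ on the *plateau* $[t_m,t_m+1]$, and interpolate linearly between plateaus.

The process $V^\circ$ is stationary and Lipschitz. Its marginal law is a mixture of the laws of $(1-s)D_0+sD_1$. One of the two weights is at least $1/2$, so its density has bounded derivatives of all orders.

It is also geometrically mixing. For $t>12$, its restrictions to $(-\infty,0]$ and $[t,\infty)$ are independent given the renewal times. Their conditional laws depend only on the renewal times in $(-\infty,3]$ and $[t-3,\infty)$, respectively. For bounded, absolutely continuous spacings, the forward recurrence time converges exponentially fast in total variation (Asmussen, 2003, Section VII.2), which proves the claim. The argument is unchanged if each plateau is modified using its own level and independent randomness.

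To bound total variation, we cut $[0,T]$ into segments. On a segment $(s,s']$, we reveal the vector

$$\big((Z_i-X_s)_{s<i\Delta\le s'},\ X_{s'}-X_s\big).$$

These vectors determine the data, apart from $Z_0$, which is pure noise. Let $\Sigma_W$ be the covariance matrix of the corresponding increments of $W$, and let $\Pi=\operatorname{diag}(1,\dots,1,0)$. For $\Sigma\ge\Sigma_W+\Pi$, put

$$|y|_\Sigma^2=y^\top\Sigma^{-1}y=\sup_x\,(2x^\top y-x^\top\Sigma x).$$

The variational formula gives

$$
\begin{aligned}
|y|_\Sigma^2&\le|y|^2&&\text{if the last coordinate of $y$ is zero},\\
|y|_\Sigma^2&\le y_{\rm last}^2/(s'-s)&&\text{if $y$ samples a linear function vanishing at $s$}.
\end{aligned}\tag{A.11}
$$

Below, $p$ is a large even integer, which is chosen after the constants $c_1$ and $c_2$.

*Step 3: The case $a>\beta H/(2H+1)$.* There are no price jumps. Choose $c_1,c>0$ such that $u=\rho\Delta^{c_1}$ satisfies $\sqrt Tu^\beta\ge\Delta^{-3c}$ for large $n$. Take a subsequence, starting sufficiently far out, with $2^j\le\Delta_{n_j}^{-c}$. Let $u_j$ be the value of $u$ at $n_j$.

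Independently give each plateau the label $j\ge1$ with probability $2^{-j}$. Divide a plateau with label $j$ into pieces of length $h_j=1/\lfloor u_j^{-1/H}\rfloor$. On a piece starting at $s$, set

$$V_t=D_m+u_jz\,\varphi\big((t-s)/h_j\big),\qquad\varphi(y)=2\min(y,1-y).$$

Off the plateaus, $V=V^\circ$. The amplitudes $z\in[0,1]$ are conditionally independent across pieces, with density

$$1+\epsilon_j\,u_j^{\beta-1}\,\psi\big((D_m-5/2)/u_j\big)\,Q(z).$$

Here $\psi\not\equiv0$ is smooth and compactly supported, with $0\le\psi\le1$. The function $Q$ is the Legendre polynomial of degree $p$ on $[0,1]$, so $|Q|\le1$ and $Q$ is orthogonal to all polynomials of lower degree. Then $2\le V\le4$. Since $u_j\le h_j^H$, all paths are $H$-Hölder with a common constant.

The probability of being on a plateau is $2/5$, and $\varphi$ maps the uniform law to itself. Writing $F_{\mathbf 0}$ for the marginal when $\epsilon\equiv0$, we obtain, for a constant $c_0>0$,

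$$
F_\epsilon(x)=F_{\mathbf 0}(x)+c_0\sum_j\epsilon_j2^{-j}u_j^\beta\,\Phi\Big(\frac{x-5/2}{u_j}\Big),\qquad\Phi'(y)=\int_0^1\!\!\int_0^1\psi(y-zs)Q(z)\,dz\,ds .
$$

Since $\int Q=0$, the function $\Phi$ is smooth and compactly supported. It is not zero, because

$$\int y^p\Phi'(y)\,dy=\frac1{p+1}\int\psi\ \int_0^1z^pQ(z)\,dz\ne0 .$$

The function $F_{\mathbf 0}$ is smooth as in Step 2, and the functions $u_j^\beta\Phi(\cdot/u_j)$ have bounded $\beta$-Hölder norms. Assumption 3 and the first part of (A.10) follow. The series of derivatives converges uniformly, so $F_\epsilon$ has a bounded continuous density even when $\beta=1$.

For the second part, work at stage $n_j$. Condition on the renewal times, the levels, the labels, and the amplitudes on plateaus with labels other than $j$. Their joint law does not depend on $\epsilon_j$. Cut $[0,T]$ at the endpoints of the pieces with label $j$. The segment vectors are then independent, and only those from these pieces depend on $\epsilon_j$.

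Given $z$, such a vector has law $N(0,\Sigma+uz\Sigma')$, where $\Sigma=D_m\Sigma_W+\Pi$ and $0\le\Sigma'\le\Sigma_W$. Let $A=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$, so that $0\le A\le I$. We claim that

$$\operatorname{tr}A^2\le\operatorname{tr}(\Sigma^{-1}\Sigma_W)\le C(1+h_j/\sqrt\Delta).$$

To prove the second inequality, split $W$ into its linear interpolation on $\lceil h_j/\sqrt\Delta\rceil$ equal subintervals and the independent Brownian bridges. The interpolation contributes at most the rank of its covariance, which is at most $\lceil h_j/\sqrt\Delta\rceil$. By (A.11), the bridges contribute at most $(h_j/\Delta+1)\sqrt\Delta$. Consequently,

$$u^2\operatorname{tr}A^2\le C\big(u^2+(u/\rho)^{2+1/H}\big)\le\Delta^{c_2}/2$$

for some $c_2>0$ that does not depend on $p$.

Let $\mathcal L_z$ be the likelihood ratio against $N(0,\Sigma)$. A Gaussian integral gives

$$\mathbb E[\mathcal L_z\mathcal L_{z'}]=\det(I-u^2zz'A^2)^{-1/2}=\sum_{s\ge0}\gamma_s(zz')^s,\qquad\gamma_s\ge0 .$$

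Orthogonality of $Q$ removes the terms with $s<p$. Hence

$$\Big\|\int_0^1\mathcal L_zQ(z)\,dz\Big\|_2^2\le\sum_{s\ge p}\gamma_s\le\Delta^{c_2p}\det\big(I-\Delta^{-c_2}u^2A^2\big)^{-1/2}\le\sqrt2\,\Delta^{c_2p}.$$

Each piece thus contributes $O(\Delta^{c_2p/2})$ to the total variation distance. There are $O(Tu^{-1/H})$ pieces, so a large $p$ gives (A.10).

*Step 4: The case $a>1-r/2$.* Choose $c_1,c>0$ such that $u=\Delta^{1/4+c_1}$ satisfies $\sqrt Tu^{2-r}\ge\Delta^{-3c}$ for large $n$. Define $n_j$ and $u_j$ as before, and put $\varsigma_j=2^{-j}u_j^{2-r}$.

By linear independence of the monomials, there is a bounded even function on $\{1\le|y|\le2\}$ whose second moment is one and whose other moments of orders $1,\dots,p$ vanish. Let $\varpi_0$ and $\varpi_1$ be the measures given by its positive and negative parts.

Let $J^j$ be independent compound Poisson processes. The Lévy measure of $J^j$ is $2^{-j}u_j^{-r}$ times the image of $\varpi_{\epsilon_j}$ under $y\mapsto u_jy$. Set

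$$V_t=V_t^\circ+\sum_j\epsilon_j\varsigma_j,\qquad X_t=\int_0^t\sqrt{V_s}\,dW_s+\sum_jJ_t^j .$$

The total Lévy measure is symmetric, has bounded support, and integrates $|y|^r$. All assumptions therefore hold.

Changing $\epsilon_j$ translates by $\varsigma_j$ a law supported in an interval of length one. The difference of the two distribution functions has integral $\varsigma_j$ and support of length at most two, so its supremum is at least $\varsigma_j/2$. This proves the first part of (A.10).

For the second part, condition on $V^\circ$ and on all $J^{j'}$ with $j'\ne j$, and subtract the latter from $X$. What remains is, in law, the sum of two independent processes. One is a Gaussian martingale with variance rate at least two, which does not depend on $\epsilon_j$. The other is the Lévy process $J^*=J^j+\sqrt{\epsilon_j\varsigma_j}\,W'$. The cumulants of $J^*$ up to order $p$ do not depend on $\epsilon_j$. Neither, therefore, do its joint moments up to that order.

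Cut $[0,T]$ into equal segments of length $h'\asymp\sqrt\Delta$. The segment vectors are independent. Given $J^*$, each has law $N(y,\Sigma)$, where $\Sigma\ge\Sigma_W+\Pi$ and $y$ collects the increments of $J^*$ from the left endpoint.

Split $y$ into its linear interpolation and a remainder. By (A.11), $|y|_\Sigma\le C\Delta^{-1/4}\max_i|y_i|$. Kunita's inequality then gives

$$\mathbb E|y|_\Sigma^p\le C_p\Delta^{-p/4}\big((h'u^{2-r})^{p/2}+h'u^{p-r}\big)\le C_p\big(u^{(2-r)p/2}+u^{-r}\Delta^{c_1p}\big).$$

The $p$th derivative in $s$ of the density of $N(sy,\Sigma)$ has $L^1$ norm $C_p|y|_\Sigma^p$. Expand this density at $s=0$ up to degree $p-1$. The expectation of the Taylor polynomial is the same for both values of $\epsilon_j$, so each segment contributes at most $C_p\max_{\epsilon_j}\mathbb E|y|_\Sigma^p$ to the total variation distance. There are $O(T/\sqrt\Delta)$ segments, and a large $p$ again gives (A.10). ∎

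### Proof of Corollary 3.3

In the first two situations, $\theta_*=1$. In the third, we may assume that $\beta>1+2H$. Then $\theta_*\beta\ge2H+1$, so $\theta_*\beta H/(2H+1)\ge H\ge1-r/2$, and we are in the fourth situation. There, $a_*\le a^*\le1-r/2=a_*$. Thus $a_*=a^*$ throughout, and Theorems 3.1 and 3.2 apply. ∎

### Proof of Corollary 3.4

The null limits follow from Theorem 3.1 and the continuous mapping theorem. The proof of (A.9) uses only that $F$ is Lipschitz. Under the alternative, the smoothing bias is $O(w)$, so $\sup_x|\hat F_{n,T}(x)-F(x)|\xrightarrow{\mathbb P}0$. Both statistics then diverge as claimed. ∎
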